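# A SHORT PROOF OF THE ORACLE INEQUALITY FOR PENALIZED REGRESSION UNDER MISSPECIFIED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the main theorem of Simon and Shojaie (2021), which bounds the error of a seminorm-penalized regression estimator when the true function need not have a finite penalty. The existing proof rests on a weighted empirical process inequality, obtained by chaining and peeling. We use instead the fact that half the difference of two points of the penalty's unit ball is again in that ball. A single net then bounds the relevant complexity by an explicit term plus half of itself. The only probabilistic tools required are the inequalities of Jensen and Markov. The theorem is recovered in full, with leading constant one, every entropy exponent in $(0,2)$, sub-Gaussian errors, and data-dependent tuning parameters.

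**Key words and phrases:** Metric entropy, misspecification, oracle inequality, penalized regression, seminorm.

## 1. Introduction

Consider responses recorded at points $x_1,\ldots,x_n$ according to

$$y_i=f^*(x_i)+\epsilon_i, \tag{1.1}$$

with centered errors $\epsilon_i$ and an unknown function $f^*$. Write $\langle g,h\rangle_n=n^{-1}\sum_i g(x_i)h(x_i)$ and $\|g\|_n^2=\langle g,g\rangle_n$. Given a linear space of functions $\mathcal F$, a seminorm $P$ on $\mathcal F$, and a tuning parameter $\lambda_n>0$, we study

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \frac12\|y-f\|_n^2+\lambda_nP(f). \tag{1.2}$$

Total-variation and Sobolev seminorms are the usual examples.

Simon and Shojaie (2021) analyzed (1.2) without assuming that $f^*\in\mathcal F$. Their Theorem 1 compares $\hat f$ with any *representative* $f_n^O\in\mathcal F$. Under a polynomial entropy bound, and provided $\lambda_n$ is not too small, the squared error of $\hat f$ exceeds that of $f_n^O$ by at most $O_p(\lambda_nP(f_n^O))$. All of their convergence rates follow from this theorem, as do the faster rates of Bannick and Simon (2023).

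The proof is written out in Appendix A of the latter paper. Its difficult step is supplied by Lemma 8.4 of van de Geer (2000), which for an entropy exponent $\alpha$ gives

$$\sup_{P(g)\le1}\frac{|\langle\epsilon,g\rangle_n|}{\|g\|_n^{1-\alpha/2}}=O_p(n^{-1/2}). \tag{1.3}$$

To obtain (1.3), one proves an exponential inequality by chaining, and then sums it over shells of values of $\|g\|_n$ (peeling). The related theorem of Sadhanala and Tibshirani (2017) relies on the same bound. In this note, we prove the theorem from first principles, using neither (1.3) nor an entropy integral.

Several of our ingredients have precedents. Rescaling by a combination of $P$ and $\|\cdot\|_n$ is a known substitute for peeling (van de Geer (2007); Tan and Zhang (2017)). The first of these papers also avoids chaining for certain convex hulls, at the cost of a logarithmic factor. Splitting a supremum into a finite maximum and a remainder is called one-step discretization (Wainwright (2019), Proposition 5.17). Absorbing that remainder is the classical way to compute an operator norm on a net (Vershynin (2018), Lemma 4.4.1). Absorption across scales occurs in work on entropy duality (Tomczak-Jaegermann (1987)) and on chaining functionals (van Handel (2018)). Our contribution is to apply absorption to the localized unit ball of the penalty, where it takes the place of all the empirical process theory. We are not aware of an earlier proof of the theorem along these lines.

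## 2. Framework

Inside $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, a function is identified with its vector of values at the design points. We treat these points as fixed; for a random design, the expectations below are taken conditionally on it. We assume that, for a constant $\sigma>0$,

$$\mathrm E\exp\langle\epsilon,g\rangle_n\le\exp\left(\frac{\sigma^2\|g\|_n^2}{2n}\right)\quad\text{for all }g\in\mathbb R^n. \tag{2.1}$$

This holds for independent $N(0,\sigma^2)$ errors, and more generally for independent, centered, uniformly sub-Gaussian errors.

Let $B\subset\mathbb R^n$ consist of the vectors of values of the functions $g\in\mathcal F$ with $P(g)\le1$. This set is convex and symmetric about zero. For $r>0$, define

$$B_r=\{g\in B:\|g\|_n\le r\},\qquad Z(r)=\sup_{g\in B_r}\langle\epsilon,g\rangle_n,\qquad w(r)=\mathrm EZ(r).$$

Note that $Z(r)\ge0$, because $0\in B_r$. The argument has two parts:

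i) We bound the error of $\hat f$, deterministically, in terms of $Z(r)$ at a single radius $r$.

ii) We bound $w(r)$ by comparing it with its own value at a smaller radius.

Because only one radius enters (i), Markov's inequality is enough to join the two parts.

### 2.1. Illustrative example

Suppose that, for every $\delta>0$, at most $\exp(A/\delta)$ balls of radius $\delta$ are needed to cover $B$. This is the growth associated with first-order total variation. Take $\delta=r/16$, and select a point of $B_r$ from each ball that meets $B_r$. Any $g\in B_r$ shares a ball with a selected point $h$, and

$$g=h+2\cdot\frac{g-h}{2},\qquad\text{where }\frac{g-h}{2}\in B_{r/16}.$$

The usual bound for a maximum of finitely many sub-Gaussian variables now gives

$$\frac{w(r)}{\sqrt r}\le4\sigma\sqrt{\frac{2A}{n}}+\frac12\cdot\frac{w(r/16)}{\sqrt{r/16}}.$$

The same ratio appears on both sides. Its supremum over $r$ is finite, and is therefore at most $8\sigma\sqrt{2A/n}$. This is the order that chaining would give. For other entropy exponents, only the number 16 and the power of $r$ have to be adjusted.

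### 2.2. Local inequalities

We start with the deterministic part.

**Lemma 1.** *Let $\hat f$ solve (1.2), and let $r>0$. If $Z(r)\le\lambda_n$, then for every $f\in\mathcal F$,*

$$\|\hat f-f^*\|_n^2\le\|f-f^*\|_n^2+4\lambda_nP(f)+\frac{Z(r)^2}{r^2}. \tag{2.2}$$

The proof is in Section S.1. It applies the rescaling mentioned in Section 1 to the first-order condition for (1.2). This condition, which we derive afresh, also underlies Lemma 1 of Simon and Shojaie (2021) and the two-point inequality of van de Geer (2016).

For the stochastic part, let $H(\delta)$ be the logarithm of the smallest number of $\|\cdot\|_n$-balls of radius $\delta$ that cover $B$. The entropy condition is

$$H(\delta)\le A\delta^{-\alpha}\quad\text{for all }\delta>0, \tag{2.3}$$

where $A>0$ and $\alpha\in(0,2)$ do not depend on $n$.

**Lemma 2.** *Let $B\subset\mathbb R^n$ be any nonempty, convex, symmetric set satisfying (2.3), and assume (2.1). Then, with $C=2^{(2+\alpha)/(2-\alpha)}\sigma\sqrt{2A}$,*

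$$w(r)\le Cn^{-1/2}r^{1-\alpha/2}\quad\text{for all }r>0.$$

Up to the constant, this is a familiar consequence of the chaining bound of Dudley (1967). In Section S.2, we prove it by the argument of Section 2.1. The half-difference step used there is standard in convex geometry; see Mourtada (2026) for a recent instance.

Together, the two lemmas give the main result.

**Theorem 1** (Simon and Shojaie (2021), Theorem 1). *Assume (1.1), (2.1), and (2.3), and let $\hat f$ solve (1.2). Let $f_n^O\in\mathcal F$ be a sequence with $P(f_n^O)>0$. If the possibly random tuning parameter $\lambda_n>0$ satisfies*

$$\lambda_n^{-1}=O_p\left(n^{2/(2+\alpha)}P(f_n^O)^{(2-\alpha)/(2+\alpha)}\right), \tag{2.4}$$

*then*

$$\|\hat f-f^*\|_n^2\le\|f^*-f_n^O\|_n^2+O_p\left(\lambda_nP(f_n^O)\right). \tag{2.5}$$

The proof, in Section S.3, consists of choosing $r$. It places no condition on $f^*$, on the growth of $P(f_n^O)$, or on the constant implicit in (2.4).

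### 2.3. A comparison of proofs

The original argument passes from a bound on finite maxima to a chained tail inequality, and from there, by peeling, to (1.3). As presented by Bannick and Simon (2023), it then applies Young's inequality twice with fractional exponents, and treats the cases $P(\hat f)\le P(f_n^O)$ and $P(\hat f)\ge P(f_n^O)$ separately. Of these steps, we keep only the bound on finite maxima.

The known rescaling arguments remove peeling, but under (2.3) they still call on chaining. This requires a sequence of nets, a telescoping expansion of each function, a bound on the links between consecutive nets, and a sum over levels. Here, these are replaced by one net and an inequality of the form $M\le a+M/2$. The saving is possible because chaining is designed for arbitrary processes on arbitrary sets, whereas our process is linear and our set is convex and symmetric. The remainder after one discretization is thus another instance of the quantity being bounded. The entropy at fine scales still matters, but it enters only through a supremum over $r$.

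## 3. Total-Variation and Sobolev Penalties

Condition (2.3) forces $B$ to be bounded, whereas total-variation and Sobolev seminorms vanish on polynomials of low degree. In their applications, Simon and Shojaie (2021) constrain the sup-norm of the estimator. Our proof accommodates both unpenalized directions and convex constraints.

**Corollary 1.** *Let $\Pi$ be the orthogonal projection onto a subspace of $\mathbb R^n$ of dimension at most $m$. In Theorem 1, assume (2.3) for $(I-\Pi)B$ rather than for $B$, and let $\hat f$ minimize the criterion in (1.2) over a convex set $\mathcal C\subset\mathcal F$ containing $f_n^O$. Then*

$$\|\hat f-f^*\|_n^2\le\|f^*-f_n^O\|_n^2+O_p\left(\lambda_nP(f_n^O)+\frac mn\right).$$

The proof is in Section S.4. By (2.4), the term $m/n$ can be dropped if $m$ is fixed and $nP(f_n^O)^2$ is bounded away from zero.

To apply the corollary, let $P_k(g)$ be the total variation of $g^{(k-1)}$ on $[-1,1]$, and let $\Pi$ project onto the polynomials of degree less than $k$. If $P_k(g)\le1$, subtracting the Taylor polynomial of degree $k-1$ at zero leaves a member of $\{g:P_k(g)\le1,\ \|g\|_\infty\le1\}$. For any design, this class has entropy at most $A_k\delta^{-1/k}$, where $A_k$ depends only on $k$ (Birman and Solomyak (1967); Mammen (1991); van de Geer (2000)). Projection does not increase entropy, so Corollary 1 applies with $\alpha=1/k$ and $m=k$. It also applies to the Sobolev seminorms $(\int|g^{(k)}|^d)^{1/d}$, $d\ge1$, whose unit balls lie in $\{P_k\le2\}$ by Hölder's inequality.

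## 4. Discussion

We have derived the oracle inequality (2.5) from a first-order condition, a bound on one finite maximum, and Markov's inequality. The seminorm structure is used in both lemmas. Homogeneity reduces the problem to one radius, and symmetry and convexity return the discretization error to the unit ball.

We have not optimized the constants hidden in the $O_p$ notation. The constant $C$ is at most $8\sigma\sqrt{2A}$ when $\alpha\le1$, which covers all of the penalties in Section 3. As $\alpha\to2$, however, it grows faster than the constant obtained by chaining. In addition, Markov's inequality gives only polynomial dependence on the confidence level. This is all that Theorem 1 requires, and Section S.5 shows that the same net argument also gives sub-Gaussian tails for $Z(r)$.

## Supplementary Material

Sections S.1–S.3 contain the entire proof of Theorem 1, and use none of the cited results. Sections S.4 and S.5 treat the extensions. Throughout, $\beta=1-\alpha/2\in(0,1)$.

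### S.1. Proof of Lemma 1

Put $\Delta=\hat f-f$. For $t\in(0,1)$, the criterion in (1.2) is no smaller at $\hat f-t\Delta$ than at $\hat f$. By the convexity of $P$,

$$0\le t\langle y-\hat f,\Delta\rangle_n+\frac{t^2}{2}\|\Delta\|_n^2+t\lambda_n\{P(f)-P(\hat f)\}.$$

Dividing by $t$, letting $t\downarrow0$, and using $y=f^*+\epsilon$, we obtain

$$\langle\hat f-f^*,\Delta\rangle_n\le\langle\epsilon,\Delta\rangle_n+\lambda_nP(f)-\lambda_nP(\hat f). \tag{S.1}$$

Next,

$$\langle\epsilon,\Delta\rangle_n\le Z(r)\{P(\Delta)+\|\Delta\|_n/r\}. \tag{S.2}$$

This is trivial if $\|\Delta\|_n=0$. Otherwise, it holds because $\Delta$ divided by the quantity in braces lies in $B_r$. Since $Z(r)P(\Delta)\le\lambda_nP(\hat f)+\lambda_nP(f)$, the two displays give

$$2\langle\hat f-f^*,\Delta\rangle_n\le4\lambda_nP(f)+2\frac{Z(r)}{r}\|\Delta\|_n\le4\lambda_nP(f)+\frac{Z(r)^2}{r^2}+\|\Delta\|_n^2.$$

The left side equals $\|\hat f-f^*\|_n^2-\|f-f^*\|_n^2+\|\Delta\|_n^2$, which proves (2.2). ∎

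### S.2. Proof of Lemma 2

Let $M=\sup_{r>0}w(r)/r^\beta$. By (2.3), $R=\sup_{g\in B}\|g\|_n$ is finite. The Cauchy–Schwarz inequality gives $w(r)\le\min(r,R)\,\mathrm E\|\epsilon\|_n\le r^\beta R^{1-\beta}\,\mathrm E\|\epsilon\|_n$, so $M<\infty$.

Fix $r>0$, and put $\delta=4^{-1/\beta}r$. Cover $B$ with $e^{H(\delta)}$ balls of radius $\delta$. From each ball that meets $B_r$, select one point of the intersection, and call the resulting set $T$. Each $g\in B_r$ is within $2\delta$ of some $h\in T$. Because $B$ is convex and symmetric, $(g-h)/2\in B_\delta$. Hence

$$Z(r)\le\max_{h\in T}\langle\epsilon,h\rangle_n+2Z(\delta). \tag{S.3}$$

By Jensen's inequality and (2.1), for every $s>0$,

$$\mathrm E\max_{h\in T}\langle\epsilon,h\rangle_n\le\frac1s\log\sum_{h\in T}\mathrm Ee^{s\langle\epsilon,h\rangle_n}\le\frac{A\delta^{-\alpha}}{s}+\frac{s\sigma^2r^2}{2n}.$$

The minimum of the right side over $s$ is $\sigma r\sqrt{2A\delta^{-\alpha}/n}=Cn^{-1/2}r^\beta/2$. Moreover, $2w(\delta)\le2M\delta^\beta=Mr^\beta/2$. Take expectations in (S.3), divide by $r^\beta$, and take the supremum over $r$:

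$$M\le\frac12Cn^{-1/2}+\frac12M.$$

Since $M$ is finite, $M\le Cn^{-1/2}$. ∎

### S.3. Proof of Theorem 1

Write $p_n=P(f_n^O)$ and $\rho_n=(np_n^2)^{-1/(2+\alpha)}$, and set

$$\mu_n=n^{-2/(2+\alpha)}p_n^{-(2-\alpha)/(2+\alpha)}=n^{-1/2}\rho_n^\beta=p_n\rho_n^2.$$

Fix $\gamma>0$. By (2.4), there is a $c>0$ such that $\Pr(\lambda_n<c\mu_n)\le\gamma$ for all large $n$. Take $r=t\rho_n$, where $t=(c\gamma/C)^{1/\beta}$. Lemma 2 gives $\mathrm EZ(r)\le\gamma c\mu_n$, so $\Pr(Z(r)>c\mu_n)\le\gamma$ by Markov's inequality.

Thus, for large $n$, we have $Z(r)\le c\mu_n\le\lambda_n$ with probability at least $1-2\gamma$. On this event, $Z(r)^2/r^2\le\lambda_nc\mu_n/r^2=ct^{-2}\lambda_np_n$, and Lemma 1 yields

$$\|\hat f-f^*\|_n^2\le\|f_n^O-f^*\|_n^2+(4+ct^{-2})\lambda_nP(f_n^O).$$

Neither $c$ nor $t$ depends on $n$, so this is (2.5). ∎

### S.4. Proof of Corollary 1

Define $Z(r)$ from the convex symmetric set $(I-\Pi)B$, to which Lemma 2 applies. For $f\in\mathcal C$, the functions $\hat f-t\Delta$ lie in $\mathcal C$, so (S.1) still holds. Applying the rescaling in (S.2) to $(I-\Pi)\Delta$, and the Cauchy–Schwarz inequality to $\Pi\Delta$, gives

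$$\langle\epsilon,\Delta\rangle_n\le Z(r)\{P(\Delta)+\|(I-\Pi)\Delta\|_n/r\}+\|\Pi\epsilon\|_n\|\Pi\Delta\|_n.$$

Continue as in Section S.1, using $2ab\le a^2+b^2$ twice and $\|(I-\Pi)\Delta\|_n^2+\|\Pi\Delta\|_n^2=\|\Delta\|_n^2$. The result is (2.2) with the additional term $\|\Pi\epsilon\|_n^2$.

Expanding (2.1) to second order at zero shows that $\mathrm E\langle\epsilon,g\rangle_n^2\le\sigma^2\|g\|_n^2/n$. Summing over an orthonormal basis of the range of $\Pi$ gives $\mathrm E\|\Pi\epsilon\|_n^2\le\sigma^2m/n$. The additional term is therefore $O_p(m/n)$, and Section S.3 handles the others. ∎

### S.5. Sub-Gaussian tails

Let $\|X\|_{\psi_2}=\inf\{u>0:\mathrm Ee^{X^2/u^2}\le2\}$, and let $K$ denote a universal constant that may change between occurrences. We use two standard facts (van der Vaart and Wellner (1996), Lemmas 2.2.1 and 2.2.2). First, the tail bound implied by (2.1) gives $\|\langle\epsilon,h\rangle_n\|_{\psi_2}\le K\sigma\|h\|_n/\sqrt n$. Second, $\|\max_{j\le N}|X_j|\|_{\psi_2}\le K\sqrt{\log(1+N)}\max_j\|X_j\|_{\psi_2}$.

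In Section S.2, choose $T$ to contain zero. It then has at most $e^{H(\delta)}-1$ nonzero points, so the maximum in (S.3) has $\psi_2$-norm at most $K\sigma r\sqrt{H(\delta)/n}$. The $\psi_2$-norm of $\|\epsilon\|_n$ is finite. Taking $\psi_2$-norms instead of expectations in that proof therefore gives $\|Z(r)\|_{\psi_2}\le KCn^{-1/2}r^\beta$. Consequently, for each $r>0$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,

$$Z(r)\le KCn^{-1/2}r^{\beta}\sqrt{\log(2/\gamma)}.\qquad∎$$
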